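\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}
\def\Ent{\mathrm{Ent}}
\def\Var{\mathrm{Var}}
\def\dist{\mathrm{dist}}
\def\Fin{F_{\mathrm{in}}}
\def\Fout{F_{\mathrm{out}}}
\def\Rbar{\overline R}

\title{An Exponential Gap between Generative Flows and MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative flows were extended to cyclic and continuous state spaces in the hope that they could replace MCMC. We show that balanced flows cannot do so, even under the standard hypotheses that make MCMC efficient. We construct smooth densities on $\RR^d$ that satisfy Poincar\'e and log-Sobolev inequalities and are sampled by the Langevin algorithm in polynomial time. On these densities, every flow with at most $e^{cd}$ bits of parameters and $e^{cd}$ reward queries per trajectory is almost maximally unbalanced. This holds for any architecture, any backward policy and any amount of training. With condition number $\kappa\le d$ the lower bound is $e^{c\kappa}$, so a polylogarithmic condition number already rules out flows of polynomial size. The same construction shows that isoperimetry does not make normalizing constants tractable, and that weighing two discovered, rapidly mixing modes can take exponentially many queries.
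\end{abstract}

\section{Introduction}

GFlowNets \citep{bengio2021,bengio2023,malkin2022} sample from an unnormalized reward by training a flow until it is balanced. They take the same input as Markov chain Monte Carlo (MCMC) but offer a different guarantee. A Markov chain is correct once it has mixed, whereas a balanced flow is correct at the end of every trajectory.

\citet{brunswic2024} extended the theory to measurable spaces with cycles, and gave two reasons for doing so. The first is that generative flows might then replace MCMC in general. The second is that they might learn to move between modes that have already been discovered, which MCMC does poorly. Later work has shown that balanced or nearly balanced flows exist in great generality \citep{morozov2025,brunswic2025,brunswic2026}. These results do not bound the size of the model. The comparison with MCMC therefore rests on a question they leave open: \emph{if MCMC samples a reward in polynomial time, is there a nearly balanced flow of polynomial size?}

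We answer it in the negative, with unconditional lower bounds in the model where the reward is accessed through queries. A balanced flow does more than sample, because the weights of its trajectories certify the total reward. A Markov chain needs no such certificate, and we show that on some rapidly mixing targets no short one exists.

\paragraph{Main Contributions \& Outline of the Paper}
1) Section~\ref{sec:graphs} defines a model of computation for generative flows and proves an exponential separation from the Metropolis chain on the hypercube (Theorem~\ref{theo:cube}).
2) Section~\ref{sec:beyond} contains the main result, a separation from the Langevin algorithm on smooth isoperimetric densities, with an exponent linear in the condition number (Theorem~\ref{theo:main}).
3) Section~\ref{sec:losses} deduces lower bounds on the Flow Matching, Detailed Balance and Trajectory Balance losses.
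4) Section~\ref{sec:modes} gives lower bounds, valid for all algorithms, on estimating normalizing constants and on sampling from two known modes (Theorem~\ref{theo:integration}).
Appendix~\ref{app:extra} lists the published results we use and shows that the condition number has to grow with the dimension. Appendix~\ref{app:proofs} contains the proofs.

\section{Background: Generative Flows on Measurable Spaces}

We follow \citet{brunswic2024}. The sample space $X$ is $\{0,1\}^n$ with the counting measure or $\RR^d$ with the Lebesgue measure. The reward $R$ is a finite measure on $X$ with density $r$. Its mass is $Z$, and the target is $\Rbar=R/Z$.

The state space is a standard Borel space $S=S^*\cup\{s_0,s_f\}$ with $X\subset S^*$. It may contain cycles and auxiliary states. Only states of $X$ lead to the sink $s_f$. A forward policy $\pi_f$ and a backward policy $\pi_b$ are Markov kernels on $S$. They define two measures of mass at most one on finite paths $s_0\to\cdots\to s_\tau\to s_f$. Under $P_f$, one runs $\pi_f$ from $s_0$. Under $P_b$, one draws $s_\tau\sim\Rbar$ and runs $\pi_b$ until it reaches $s_0$.

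Given an initial flow $Z_\theta>0$, the trajectory flows are $F_f^\otimes=Z_\theta P_f$ and $F_b^\otimes=ZP_b$. The flow is \emph{balanced} if both policies terminate almost surely and $F_f^\otimes=F_b^\otimes$. In that case $s_\tau\sim\Rbar$ under $P_f$.

The \emph{weight} $w$ of a path is the density with respect to $P_f$ of the absolutely continuous part of $F_b^\otimes$. On a graph,
\[
w=r(s_\tau)\,\frac{\prod_{t=0}^{\tau-1}\pi_b(s_t\mid s_{t+1})}{\prod_{t=0}^{\tau}\pi_f(s_{t+1}\mid s_t)} .
\]
The Trajectory Balance (TB) residual is $\log(Z_\theta/w)$. It is also the sum along the path of the Detailed Balance (DB) or Flow Matching (FM) log-residuals. Any implementation of one of these losses can therefore compute $w$. A balanced flow has $w=Z$ almost surely. Every pair of policies, trained or not, satisfies
\begin{equation}\label{eq:sound}
\int w\,dP_f\le Z .
\end{equation}

Throughout, $c$ and $C$ denote positive absolute constants.

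\section{From Cayley Graphs to Continuous Spaces}

\subsection{Models and Hidden Graphs}\label{sec:graphs}

\paragraph{Formalization of Size}
A \emph{query} at $x\in X$ returns $r(x)$, together with $\nabla\log r(x)$ if $X=\RR^d$. We consider positive rewards, and on $\RR^d$ we require $\nabla\log r$ to be $1$-Lipschitz.

\begin{defi}[Model]
A model with $b$ bits is a randomized algorithm that receives a parameter $\theta\in\{0,1\}^b$ and may query the reward. For every $\theta$ and every reward, it outputs a path drawn from $P_f$ and its weight $w$, for some pair of policies that may depend on $\theta$ and on the reward. We write $Q$ for the number of queries it makes.
\end{defi}

The architecture and the running time are unrestricted. The policies may call the reward and its gradient, as Langevin-guided samplers do. They only have to be normalized by construction, as softmax and Gaussian policies are. The definition covers GFlowNets with frozen or learned backward policies, autoregressive models, normalizing flows and discretized diffusion samplers. Theorems~\ref{theo:cube} and~\ref{theo:main} use only \eqref{eq:sound}, so they also apply to the weights of annealed importance sampling \citep{neal2001} and of sequential Monte Carlo.

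Training does not appear in the definition. Our bounds hold for all $\theta$ at once, so $\theta$ may be chosen with full knowledge of the reward.

\begin{theo}\label{theo:cube}
For every large even $n$ there is a probability distribution on rewards on $\{0,1\}^n$ with the following properties.
\begin{enumerate}[(a)]
\item For every reward in its support, the lazy single-site Metropolis chain mixes in $O(n^4\log n)$ steps from any starting state.
\item Fix a model with at most $e^{cn}$ bits. With probability at least $1-e^{-cn}$ over the reward, every $\theta$ satisfies
\[
\PP\left(Q\le e^{cn}\ \text{ and }\ w\ge e^{-cn}Z\right)\le e^{-cn}.
\]
\end{enumerate}
\end{theo}

\paragraph{The Role of Cycles}
The reward is concentrated on a copy of a random $3$-regular graph with $N^2$ vertices, where $N$ is exponentially large. This graph is an expander, so a random walk mixes on it quickly. Its cycles are hard to find, and an exploration sees little more than a tree. The same exploration could have taken place in a graph with only $N$ vertices. Inequality \eqref{eq:sound} applies to that smaller graph too, which forces the weights to be far below $Z$. The parameters can describe only a small part of the large graph, so they do not change this.

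\subsection{Beyond Graphs}\label{sec:beyond}

The rewards of Theorem~\ref{theo:cube} jump by large factors between neighboring states. One might hope that regular targets behave better. We therefore turn to the standard hypotheses under which MCMC is proved to work without log-concavity.

The Poincar\'e and log-Sobolev constants of a probability measure $\mu$ are the smallest $C_P$ and $C_{LS}$ such that all bounded Lipschitz functions $f$ satisfy
\[
\Var_\mu f\le C_P\int|\nabla f|^2d\mu,\qquad \Ent_\mu f^2\le 2C_{LS}\int|\nabla f|^2d\mu .
\]
For a finite measure, these constants refer to its normalization.

\begin{defi}
$\mathcal V(d,\kappa)$ is the set of potentials $V:\RR^d\to\RR$ such that $\nabla V$ is $1$-Lipschitz, $V(0)=0=\min V$, and the reward with density $e^{-V}$ has $C_P\le\kappa$ and $C_{LS}\le\kappa^2$.
\end{defi}

For $1\le\kappa\le d$, the unadjusted Langevin algorithm started from $\mathcal N(0,I)$ samples every such target to KL divergence $\varepsilon$ with $O(\kappa^4d\,\varepsilon^{-1}\log(d/\varepsilon))$ queries (\citealp{vempala2019}; see Appendix~\ref{app:facts}). It needs no training.

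\begin{theo}[Main theorem]\label{theo:main}
Let $d$ be large and $C\log d\le\kappa\le d$. There is a probability distribution on $\mathcal V(d,\kappa)$ with the following property. Fix a model with at most $e^{c\kappa}$ bits. With probability at least $1-e^{-cd}$ over $V$, every $\theta$ satisfies
\begin{equation}\label{eq:main}
\PP\left(Q\le e^{c\kappa}\ \text{ and }\ w\ge e^{-cd}Z\right)\le e^{-cd}.
\end{equation}
\end{theo}

At $\kappa=d$, a balanced flow needs exponentially many parameters or queries. At $\kappa=\log^2d$, the Langevin algorithm needs a number of queries nearly linear in $d$, while a balanced flow needs $d^{c\log d}$ parameters or queries. In both cases smaller models miss $Z$ by a factor exponential in the dimension.

The proof carves the hidden graph into a quadratic potential as a network of narrow valleys. The valleys must be invisible from outside, so they are surrounded by ridges. The difficulty is to keep the gradient Lipschitz at the ridges and junctions without creating traps. We control the region outside the valley floors by two Hardy inequalities, one based on drift and one on concavity across the ridges. The floors are then glued together using the expansion of the graph.

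\section{Consequences for Training}

\subsection{Lower Bounds on the Losses}\label{sec:losses}

Let $\|\cdot\|$ denote the total variation norm of a signed measure. Given a finite state flow $\Fout$ with $\Fout(s_0)=Z_\theta$, let $F_f=\Fout\otimes\pi_f$. Let $F_b$ equal $\Fout\otimes\pi_b$ on edges ending in $S^*$ and $R$ on edges ending in $s_f$. In the FM parameterization, both policies come from a single edgeflow whose terminal flow is $R$. The total variation losses are
\[
\mathcal L^{\TV}_{\rm TB}=\|F_f^\otimes-F_b^\otimes\|,\qquad
\mathcal L^{\TV}_{\rm DB}=\|F_f-F_b\|,\qquad
\mathcal L^{\TV}_{\rm FM}=\|\mathbf 1_{S^*}(\Fin-\Fout)\| .
\]
The last two are unchanged by adding a $0$-flow, so they are stable in the sense of \citet{brunswic2024}.

\begin{cor}\label{cor:losses}
Suppose that \eqref{eq:main} holds and that both policies terminate almost surely. Let $\delta=e^{-cd}+\PP(Q>e^{c\kappa})$ and assume $\delta\le1/2$. Then:
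\begin{enumerate}[(a)]
\item each of the three total variation losses is at least $(1-2\delta)(Z+Z_\theta)$;
\item $\TV(P_f,P_b)\ge1-2\delta$ and $\KL(P_f\|P_b)\ge cd/2-1$;
\item the on-policy TB loss satisfies $\EE\log^2(Z_\theta/w)\ge\frac12\left(cd+\log(Z_\theta/Z)\right)_+^2$;
\item if the last state determines the path, then the law of $s_\tau$ is at total variation distance at least $1-2\delta$ from $\Rbar$.
\end{enumerate}
The same holds on the hypercube, with $\kappa$ and $d$ replaced by $n$.
\end{cor}

Since $\delta\le e^{-cd}+e^{-c\kappa}\,\EE Q$, the corollary covers cyclic flows whose trajectories have unbounded length. By (a), training cannot bring a stable loss appreciably below $Z$, its value when all the trainable flows vanish. By (c), the on-policy TB loss can be small only if the initial flow is exponentially too small. Part (d) applies to autoregressive models and normalizing flows, which fail to sample at all.

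\subsection{Initial Flows and Mode Weights}\label{sec:modes}

The next result holds for every query algorithm, whether or not it is a flow. Queries made during training are now counted.

\begin{theo}\label{theo:integration}
Let $d$ be large and $C\log d\le\kappa\le d$. No randomized algorithm making at most $e^{c\kappa}$ queries solves either of the following problems.
\begin{enumerate}[(a)]
\item Given $V\in\mathcal V(d,\kappa)$, return $\log Z$ up to an additive error $cd$, with probability at least $2/3$.
\item Given $V_1,V_2\in\mathcal V(d,\kappa)$, sample within total variation distance $1/4$ from the distribution on $\RR^d\times\{1,2\}$ with density proportional to $e^{-V_i(x)}$ at $(x,i)$.
\end{enumerate}
\end{theo}

For log-concave densities, sampling and integration both take polynomial time \citep{dyer1991,lovasz2006}. Part (a) shows that only sampling remains tractable when log-concavity is relaxed to isoperimetry. In part (b) both modes are known, each can be sampled in polynomial time, and the algorithm may jump freely between them. It still cannot tell which of the two carries almost all of the reward.

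\section{Conclusion and Discussion}

Rapid mixing does not imply that a small balanced flow exists, and discovering the modes of a target does not imply that their weights can be learned. The first obstruction is one of representation, so it is unaffected by the choice of loss, regularizer or exploration scheme. A general guarantee for generative flows needs a hypothesis that also makes integration tractable, such as rapid mixing along a whole annealing path.

\subsection{Related Works}

The closest work on generative flows is that of \citet{brunswic2026}. It shows that difference losses certify the sampler and, when the backward policy is frozen, relates the speed of gradient descent to the mixing of the backward chain. \citet{brunswic2025} prove universality with finitely many moves, \citet{morozov2025} prove existence on finite graphs, and \citet{hu2026} bound the sampling error by the loss on acyclic graphs. Theorem~\ref{theo:main} shows that the flows provided by such results may have to be exponentially large, for every choice of backward policy.

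For normalizing constants, \citet{ge2020} prove polynomial upper and lower bounds in the log-concave case, and \citet{guo2025} give upper bounds in terms of an annealing path. Exponential lower bounds are known for non-log-concave classes in which sampling itself is hard \citep{he2025}. \citet{ghio2024} use methods from statistical physics to identify spin models on which diffusion and autoregressive samplers are predicted to do worse than MCMC. To our knowledge, no superpolynomial lower bound for integration or for trained flows was known under smoothness and isoperimetry.

Our proofs borrow several ideas. The difficulty of finding cycles in a random regular graph, or of estimating its size, is classical \citep{goldreich2002,benhamou2018}. \citet{watrous2000} ruled out short classical certificates for a related problem on black-box groups. Removing advice by repeating an algorithm many times is a standard technique; see \citet{chung2020}. Hidden graphs were encoded in continuous objectives by \citet{leng2025} to obtain quantum speedups. Using concavity to escape saddles in a Poincar\'e inequality follows \citet{menz2014}. Our main technical contribution is Proposition~\ref{prop:embed}, which realizes a hidden expander as a smooth density with condition number linear in the dimension.

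\subsection{Limitations}

First, the bounds are worst-case statements in the query model, and the constants are poor. They do not predict failure on any particular benchmark.

Second, Theorem~\ref{theo:main} concerns balance. A flow with many paths to each state can imitate the Langevin algorithm and so produce good samples. It then remains unbalanced, and the sampling theorem for generative flows gives no guarantee about it.

Third, parameters are counted in bits, and we do not treat real parameters of unlimited precision.

Finally, we do not determine the optimal dependence on $\kappa$. For bounded $\kappa$, Proposition~\ref{prop:bounded} shows that models of polynomial size reach a KL divergence of $\varepsilon d$. Whether they can reach a bounded divergence remains open.

\appendix

\section{Extra Theoretical Results}\label{app:extra}

\subsection{Expanders and Functional Inequalities}\label{app:facts}

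We use the following published results.
\begin{enumerate}[(F1)]
\item The union of three independent uniform perfect matchings on an even number of points has second adjacency eigenvalue at most $2.9$, with probability tending to one \citep{friedman2008}. We call such a union an \emph{expander}. Counting multiple edges once, every function $f$ on its vertices, with mean $\bar f$, satisfies
\begin{equation}\label{eq:expander}
\sum_g(f_g-\bar f)^2\le30\sum_{\text{edges }gg'}(f_g-f_{g'})^2 .
\end{equation}
\item A log-concave measure on a convex set of diameter $D$ has $C_P\le CD^2$ \citep{bobkov1999}.
\item The constants $C_P$ and $C_{LS}$ of a product are the maxima of those of its factors, and $C_P=C_{LS}=\sigma^2$ for $\mathcal N(0,\sigma^2I)$. Bounded changes of density and bi-Lipschitz maps change $C_P$ by bounded factors. Rothaus's lemma states that $\Ent f^2\le\Ent(f-\EE f)^2+2\Var f$. The Otto--Villani theorem states that $W_2^2(\nu,\mu)\le2C_{LS}(\mu)\KL(\nu\|\mu)$. See \citet{bakry2014}.
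\item Let $V\in\mathcal V(d,\kappa)$ and $\eta\le1/(4\kappa^2)$. Let $\nu_k$ be the law of the Langevin iterate $x_k$, where $x_{k+1}=x_k-\eta\nabla V(x_k)+\sqrt{2\eta}\,\xi_k$ with independent standard Gaussian $\xi_k$. Then \citep[Theorem~1]{vempala2019}
\[
\KL(\nu_k\|\Rbar)\le e^{-\eta k/\kappa^2}\KL(\nu_0\|\Rbar)+8\eta d\kappa^2 .
\]
\item A lazy reversible chain with spectral gap $\gamma$ and smallest stationary probability $p_{\min}$ has mixing time $O(\gamma^{-1}\log(4/p_{\min}))$ \citep{levin2017}.
\end{enumerate}

We apply (F4) with $\nu_0=\mathcal N(0,I)$. By the Poincar\'e inequality, a ball of radius $\sqrt{2d\kappa}$ carries half of $\Rbar$. Since $V\ge0$, this gives $Z\le(C\kappa)^{d/2}$. Together with $V(x)\le|x|^2/2$, it follows that $\KL(\nu_0\|\Rbar)\le Cd\log(2\kappa)$.

\subsection{Local Losses Versus Trajectory Balance}

\begin{lemma}\label{lem:local}
For all policies and every finite state flow, $\mathcal L^{\TV}_{\rm TB}\le\mathcal L^{\TV}_{\rm DB}$. In the FM parameterization, $\mathcal L^{\TV}_{\rm DB}=\mathcal L^{\TV}_{\rm FM}$.
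\end{lemma}

\subsection{Bounded Condition Numbers}

\begin{prop}\label{prop:bounded}
For all $\kappa\ge1$ and $\varepsilon>0$ there is $D$ with the following property. For every $d$ there is a model with at most $(2d)^D$ bits and one query such that each $V\in\mathcal V(d,\kappa)$ admits a parameter with $\KL(P_f\|P_b)\le\varepsilon d$.
\end{prop}

Thus the conclusion of Theorem~\ref{theo:main} cannot hold for all models of polynomial size when $\kappa$ is bounded.

\section{Proofs}\label{app:proofs}

\subsection{Hidden Graphs}

Let $N$ be a sufficiently large even integer. Fix a set of $M\ge N^4$ \emph{labels}, one of which is the root $g_0$. A \emph{graph} $G$ consists of a set of labels containing $g_0$, called its vertices, and three perfect matchings of that set. We write $|G|$ for the number of vertices. A \emph{graph query} at a label reports whether it is a vertex and, if so, returns its three partners. Let $\PP_K$ and $\EE_K$ refer to a uniform graph with $K$ vertices, together with the internal randomness of an algorithm.

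\begin{lemma}\label{lem:compare}
Let an algorithm make at most $N^{1/4}$ graph queries, and let $E$ be an event determined by its run. For every real $j\ge0$,
\[
\PP_{N^2}(E)\le1.1\,N^{j}\,\PP_N(E)+N^{-\lfloor j\rfloor-1}.
\]
\end{lemma}

\begin{proof}
Fix the internal randomness. Suppose that a transcript reveals $u$ vertices including the root, $u'$ non-vertices, and $e_i$ edges of the $i$th matching. Write $(x)_k$ for the falling factorial. The probability of this transcript under $\PP_K$ is
\[
\frac{(K-1)_{u-1}\,(M-K)_{u'}}{(M-1)_{u+u'-1}}\ \prod_{i=1}^3\ \prod_{l=0}^{e_i-1}\frac1{K-1-2l}.
\]
We have $(M-N^2)_{u'}\le(M-N)_{u'}$ and $(N-1-2l)/(N^2-1-2l)\le1/N$. The ratio of the probabilities for $K=N^2$ and $K=N$ is therefore at most
\[
N^{\,u-1-e_1-e_2-e_3}\,(1-u/N)^{-u}.
\]
Since $u\le5N^{1/4}$, the last factor is at most $1.1$.

Call a query a \emph{hit} if its label is a vertex that was not already known to be one. Every known vertex other than the root first appears through a hit or through a new edge. Hence $u-1-e_1-e_2-e_3$ is at most the number of hits. Transcripts in $E$ with at most $j$ hits thus contribute at most $1.1N^j\PP_N(E)$.

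Under $\PP_{N^2}$, given the past, a query is a hit with probability at most $N^2/(M-u-u')\le2N^{-2}$. For an integer $l\ge1$, the probability of at least $l$ hits is then at most $(N^{1/4}\cdot2N^{-2})^l\le N^{-l}$.
\end{proof}

\begin{lemma}\label{lem:advice}
Let $m\ge1$. Attach to each graph a number $Z_G>0$ such that
\begin{equation}\label{eq:ratio}
Z_{G'}\le N^{-3m/4}Z_G\qquad\text{whenever }|G'|=N\text{ and }|G|=N^2 .
\end{equation}
Consider an algorithm with a parameter $\theta\in\{0,1\}^b$ whose output $w\ge0$ satisfies $\EE w\le Z_G$ for all $\theta$ and $G$. Let $(b+1)T\le N^{1/4}$, and let $G$ be a uniform expander with $N^2$ vertices. With probability at least $1-6N^{-m/8}$ over $G$, every $\theta$ satisfies
\[
\PP\left(\text{at most $T$ graph queries are made and }w\ge N^{-m/4}Z_G\right)\le N^{-m/8}.
\]
\end{lemma}

\begin{proof}
A run that does not halt is given $w=0$. Let $w_0=N^{-m/4}\min_{|G|=N^2}Z_G$. Let $p_\theta(G)$ be the probability that the algorithm returns $w\ge w_0$ within $T$ queries. By Markov's inequality and \eqref{eq:ratio}, $p_\theta(G')\le N^{-m/2}$ whenever $|G'|=N$.

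Run the algorithm $k=b+1$ times independently, stopping each run if it exceeds $T$ queries. All runs succeed with probability $p_\theta(G)^k$. Lemma~\ref{lem:compare} with $j=km/4$ gives
\[
\EE_{N^2}\,p_\theta^k\le1.1\,N^{km/4}N^{-km/2}+N^{-km/4}=2.1\,N^{-km/4}.
\]
By Markov's inequality and a union bound,
\[
\PP_{N^2}\Big(\max_\theta p_\theta>N^{-m/8}\Big)\le2.1\cdot2^{b}N^{-km/8}\le(3N^{-m/8})^k\le3N^{-m/8}.
\]
By (F1), conditioning on $G$ being an expander at most doubles this probability.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:cube}}

Take $\{0,1\}^{n/2}$ as the set of labels, with $g_0=0$, and let $N$ be the largest even integer with $N^4\le2^{n/2}$. View a state as a pair of labels.

Let $g$ be a vertex of $G$, and let $g'$ be $g$ or one of its partners. Define a path from $(g,0)$ to $(0,g')$ as follows. It first writes $g'$ into the second register one bit at a time, and then erases $g$ from the first register one bit at a time. The path has at most $n$ edges. Let $H$ be the union of these paths, and set
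\[
r(x)=\mathbf 1_H(x)+r_0(x),\qquad r_0(x)=(2n)^{-|x|},
\]
where $|x|$ is the Hamming weight. A reward query is answered by two graph queries, one for each register. The mass of $r_0$ is at most $2$, so $|G|\le Z_G\le4(n+1)|G|+2$. Hence \eqref{eq:ratio} holds with $m=1$. Part (b) follows from \eqref{eq:sound} and Lemma~\ref{lem:advice}.

For (a), let $G$ be an expander and let $\mathcal E=\sum_{x\sim y}\min(r(x),r(y))(f(x)-f(y))^2$. Put $f_g=f(g,0)$. Every state lies on at most eight of the paths. If $gg'$ is an edge of $G$, then $(g,0)$ and $(g',0)$ are joined by two paths that meet at $(0,g')$. The Cauchy--Schwarz inequality and \eqref{eq:expander} give $\sum_g(f_g-\bar f)^2\le Cn\mathcal E$. Comparing each state of $H$ with the start of a path through it then gives
\[
\sum_{x\in H}(f(x)-\bar f)^2\le Cn^2\mathcal E .
\]
The measure $r_0$ is a product of mass at most $2$ with $r_0(0)=1$. Tensorization of the variance gives $\sum_xr_0(x)(f(x)-f(0))^2\le C\mathcal E$. Since $0\in H$, we conclude that $\sum_xr(x)(f(x)-\bar f)^2\le Cn^2\mathcal E$.

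The Dirichlet form of the lazy Metropolis chain is $\mathcal E/(2nZ)$, so its spectral gap is at least $c/n^3$. Its smallest stationary probability is at least $e^{-Cn\log n}$, and (F5) concludes. \qed

\subsection{From Graphs to Smooth Potentials}

\begin{prop}\label{prop:embed}
For every large $h$ there are a set of at least $e^{ch}$ labels, a number $z_h>0$, and potentials $V_G:\RR^h\to\RR$ indexed by the graphs on these labels, such that:
\begin{enumerate}[(a)]
\item $\nabla V_G$ is $1$-Lipschitz and $V_G(0)=0=\min V_G$;
\item for each $x$, one graph query determines $V_G(x)$ and $\nabla V_G(x)$;
\item $c\,|G|\,z_h\le\int e^{-V_G}\le C\,|G|\,z_h$;
\item if $G$ is an expander, then $e^{-V_G}dx$ has $C_P\le Ch$ and $C_{LS}\le Ch^2$.
\end{enumerate}
\end{prop}

\begin{proof}
The labels are $e^{ch}$ unit vectors of $\RR^h$ whose pairwise inner products are at most $1/100$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. We draw each edge of $G$ as a segment. Edges have length between $1.40$ and $1.43$, and distinct edges at a vertex make an angle larger than $57^\circ$. Put $\rho=1/100$. We build a potential $v$ at unit scale and rescale it at the end.

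\paragraph{Step 1: Junctions.}
Let $g$ be a vertex, and let $e_i$ be the unit directions of its distinct edges. There are between one and three of them. Let $Y=\bigcup_i\RR_+e_i$. Choose a three-dimensional subspace containing $Y$, by a fixed rule that depends only on $g$ and its partners. Write $x-g=a+z$, with $a$ in this subspace and $z$ orthogonal to it.

Fix a smooth function $\zeta:[-1,1]\to[0,1]$ equal to $1$ above $\cos15^\circ$ and to $0$ below $\cos25^\circ$. Define $p_g(0)=0$ and
\[
p_g(a)=|a|^2-\sum_i\zeta\!\left(\frac{\langle a,e_i\rangle}{|a|}\right)\langle a,e_i\rangle^2,\qquad
q_g(x)=\frac{p_g(a)+|z|^2}{\rho^2}.
\]
At most one term of the sum is nonzero. The function $p_g$ is homogeneous of degree two and smooth away from $0$. Its derivatives of order $k\le3$ are $O(|a|^{2-k})$, so $\nabla q_g$ is $C$-Lipschitz.

Inside the cones of half-angle $15^\circ$ around the $e_i$, we have $p_g=\dist(a,Y)^2$. Outside these cones,
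\begin{equation}\label{eq:outside}
|a|^2/16\le\dist(a,Y)^2\le p_g(a)\le|a|^2 ,
\end{equation}
and Euler's identity gives $|\nabla p_g|\ge2p_g/|a|\ge\sqrt{p_g}/2$. In both cases
\begin{equation}\label{eq:PL}
|\nabla q_g|^2\ge q_g .
\end{equation}

\paragraph{Step 2: Gluing.}
Let $U_g=\{x:|a|<1,\ q_g(x)<1\}$. Consider a point with $|a|\le1$ and $q_g(x)<1$. Its nearest point in $g+Y$ is some $g+te_i$ with $0\le t\le1$, at distance less than $\rho$. Let $g'$ be the other end of that edge. Then
\begin{equation}\label{eq:decode}
\langle x,g\rangle>0.26,\qquad \langle x,u\rangle\le0.02\quad\text{for every label }u\notin\{g,g'\}.
\end{equation}
If $t\ge0.3$, then $x$ lies in the $15^\circ$ cone of this edge as seen from either end. In that case
\begin{equation}\label{eq:agree}
q_g(x)=q_{g'}(x)=\rho^{-2}\,\dist(x,\text{line through $g$ and $g'$})^2 .
\end{equation}
If $t\ge0.6$, we also have $|x-g'|<1$, and therefore $x\in U_{g'}$. We draw three consequences.

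First, if $x\in U_g$ lies in a second set $U_u$, then $u=g'$ by \eqref{eq:decode}. Moreover $|x-g'|<1+\rho$ forces $t\ge0.3$. So every point lies in at most two of the sets, and the functions $q_g$ agree on overlaps. They define a function $q$ on $U=\bigcup_gU_g$, which we extend by $1$ outside $U$.

Second, $q$ is continuous. Indeed, a boundary point of $U_g$ with $q_g<1$ has $|a|=1$. It then has $t\ge0.6$, so it lies in $U$.

Third, if $x\in U_g$, then by \eqref{eq:decode} any label nearest to $x$ is $g$ or $g'$. If it is $g'$, then $t\ge0.6$ and $x\in U_{g'}$. Hence, for any $x\in\RR^h$, a graph query at a nearest label determines whether $x\in U$ and, if so, determines $q$ near $x$.

\paragraph{Step 3: The potential.}
Define $\Psi$ on $[0,1]$ by $\Psi(0)=0$ and $\Psi'(s)=\min(1,2-2s)$. Let $\varphi:[0,1]\to[0,1]$ be smooth, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,1]$. For a small absolute constant $\epsilon$, fixed in Step~4, set
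\[
v(x)=\Psi(q(x))+\epsilon\,\varphi(q(x))\,|x-g_0|^2 .
\]
Then $v\ge0=v(g_0)$. Outside $U$ we have $v=3/4+\epsilon|x-g_0|^2$. Since $\Psi'(1)=0$ and $\nabla q$ is bounded on $U$, the function $v$ is $C^1$. The field $\nabla v-2\epsilon(x-g_0)$ is continuous, vanishes outside $U$, and is locally $C$-Lipschitz in $U$. So $\nabla v$ is $L$-Lipschitz on $\RR^h$ for an absolute constant $L$.

Let $\beta=Ah$, where $A\ge8$ is a large absolute constant chosen after $\epsilon$. Set
\[
V_G(x)=\beta\,v\big(g_0+x/\sqrt{L\beta}\big),\qquad d\mu=e^{-\beta v}dx .
\]
Property (a) is now clear, and (b) follows from Step~2. We prove (c) and the Poincar\'e inequality for $\mu$, which differs from $e^{-V_G}dx$ by a similarity.

\paragraph{Step 4: Outside the valley floors.}
We claim that every bounded Lipschitz function $f$ satisfies
\begin{equation}\label{eq:hardy}
\int f^2d\mu\le\int|\nabla f|^2d\mu+2\int_{\{q<1/8\}}f^2d\mu .
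\end{equation}
For a vector field $\xi$, put $\omega=\beta\,\partial_\xi v-\operatorname{div}\xi$. Integration by parts reads $\int\partial_\xi u\,d\mu=\int u\,\omega\,d\mu$. Expand $\int(\partial_\xi f-\omega f/2)^2d\mu\ge0$ and integrate by parts with $u=\omega f^2$. This gives
\begin{equation}\label{eq:field}
\int(\partial_\xi f)^2d\mu\ge\int f^2\left(\frac{\omega^2}4-\frac{\partial_\xi\omega}2\right)d\mu .
\end{equation}

\emph{Drift.} Let $J_1=(1/16,\,1-\sqrt\epsilon/2)\cup(1-\epsilon^2,\,1]$. If $q(x)$ lies in the first interval, then \eqref{eq:PL} gives $|\nabla v|\ge\sqrt\epsilon/4-C\epsilon$. If it lies in the second, then $|x-g_0|\ge\rho/2$, because $q<1/4$ on the ball of that radius around the root. So $|\nabla v|\ge\epsilon\rho-C\epsilon^2$ there. For $\epsilon$ small, $|\nabla v|$ is thus bounded below by a positive constant on $\{q\in J_1\}$.

Sum \eqref{eq:field} over the coordinate fields and use $\Delta v\le Lh$. For $f$ supported in $\{q\in J_1\}$ and $A$ large, we obtain
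\[
\int|\nabla f|^2d\mu\ge\int f^2\left(\frac{\beta^2|\nabla v|^2}4-\frac{\beta\Delta v}2\right)d\mu\ge\beta\int f^2d\mu .
\]

\emph{Concavity.} Let $J_2=(1-\sqrt\epsilon,\,1)$, let $f$ have compact support in $\{q\in J_2\}$, and take $\xi=\nabla q$. On this region $\varphi=1$, $\Psi''=-2$ and $\Psi'\le2\sqrt\epsilon$. By \eqref{eq:PL}, for $\epsilon$ small,
\[
\partial_\xi\partial_\xi v\le-2|\nabla q|^4+C\sqrt\epsilon\le-1 .
\]
On $U_g$ we also have $|\partial_\xi\operatorname{div}\xi|=\rho^{-4}|\langle\nabla p_g,\nabla\Delta p_g\rangle|\le C$. Hence $\partial_\xi\omega\le-\beta+C$.

The integration by parts is justified here. Indeed, $\omega$ is bounded and is smooth outside the subspaces $\{a=0\}$, which have codimension three. Its gradient is $O(\beta+1/|a|)$, so $\omega f^2\in W^{1,1}$. Since $|\xi|\le C$, inequality \eqref{eq:field} gives $\int|\nabla f|^2d\mu\ge c\beta\int f^2d\mu$.

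\emph{Localization.} The sets $J_0=[0,1/8)$, $J_1$ and $J_2$ form an open cover of $[0,1]$. Choose smooth functions $\chi_0,\chi_1,\chi_2$ supported in these sets with $\sum_i\chi_i^2=1$, and compose them with $q$. Then
\[
c\beta\int(\chi_1^2+\chi_2^2)f^2d\mu\le\sum_i\int|\nabla(\chi_if)|^2d\mu
=\int|\nabla f|^2d\mu+\int f^2\sum_i|\nabla\chi_i|^2d\mu .
\]
The last sum is bounded independently of $A$ and $h$. For $A$ large, this proves \eqref{eq:hardy}.

\paragraph{Step 5: One valley floor.}
Let
\[
D_g=\{x:\ |a|<1,\ \ p_g(a)<\rho^2/8,\ \ |z|^2<\rho^2/8\}\subset U_g .
\]
These sets cover $\{q<1/8\}$. On $D_g$ we have $v=q_g$, so $\mu|_{D_g}$ is the product of a measure in $a$ and a measure in $z$. We show that its Poincar\'e constant is at most $C$. For the factor in $z$, this is (F2).

For the factor in $a$, let $\lambda(a)=\sqrt{p_g(a)}/\dist(a,Y)$, extended by $1$ on $Y$. This function is homogeneous of degree zero, Lipschitz on the unit sphere, and equal to $1$ on the $15^\circ$ cones. By \eqref{eq:outside} it takes values in $[1,4]$. The map $a\mapsto\lambda(a)a$ is therefore bi-Lipschitz on $\RR^3$. It sends our factor to a measure whose density is within constant factors of that of
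\[
\nu=\sum_i\nu_i,\qquad d\nu_i=\mathbf 1_{K_i}\,e^{-\beta\,\dist(a,\RR_+e_i)^2/\rho^2}da,
\]
where $K_i=\{|a|<1,\ \dist(a,\RR_+e_i)^2<\rho^2/8\}$. By (F3) it suffices to treat $\nu$.

Each $\nu_i$ is log-concave on the convex set $K_i$. For $\beta^{-1/2}\le s\le1$, the ball $B_s$ of radius $s$ around $0$ has $\nu_i$-mass of order $s/\beta$. Let $f_{i,s}$ be the $\nu_i$-mean of $f$ on $B_s$, and let $\mathcal E=\int|\nabla f|^2d\nu$. By (F2),
\begin{equation}\label{eq:ball}
\int_{B_s}(f-f_{i,s})^2d\nu_i\le Cs^2\mathcal E .
\end{equation}
It follows that $|f_{i,s}-f_{i,s/2}|\le C\sqrt{s\beta\mathcal E}$ whenever $s\ge2\beta^{-1/2}$. Let $s_*$ be the power of $1/2$ in $[\beta^{-1/2},2\beta^{-1/2})$. Summing a geometric series gives $|f_{i,1}-f_{i,s_*}|\le C\sqrt{\beta\mathcal E}$.

On $B_{s_*}$, every $\nu_i$ is within constant factors of the Lebesgue measure. Let $f_*$ be the Lebesgue mean of $f$ on that ball. Then \eqref{eq:ball} gives $(f_{i,s_*}-f_*)^2\le C\mathcal E/s_*\le C\beta\mathcal E$. The mass of $\nu_i$ is at most $C/\beta$, so \eqref{eq:ball} with $s=1$ yields $\int(f-f_*)^2d\nu\le C\mathcal E$, as required.

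\paragraph{Step 6: Total mass and the Poincar\'e inequality.}
Let $z_*=(\pi\rho^2/\beta)^{(h-1)/2}$. The quantity $\rho^2q_g$ is at least the squared distance to the union of the lines through the edges at $g$. Hence $\mu(D_g)\le6z_*$.

Let $gg'$ be an edge. Consider the points whose squared distance to this edge is less than $\rho^2/8$, and whose projection on it is at distance between $0.5$ and $0.9$ from $g$. By \eqref{eq:agree}, they lie in $D_g\cap D_{g'}$. Since $\beta\ge8h$, Markov's inequality gives $\mu(D_g\cap D_{g'})\ge z_*/5$.

Every point lies in at most two of the sets $D_g$. Together with \eqref{eq:hardy} for $f=1$, this shows that
\[
|G|\,z_*/10\le\mu(\RR^h)\le12\,|G|\,z_* .
\]
This proves (c), with $z_h=(L\beta)^{h/2}z_*$.

Now let $G$ be an expander. Let $f_g$ be the $\mu$-mean of $f$ on $D_g$, and let $\mathcal E_g=\int_{D_g}|\nabla f|^2d\mu$. Step~5 gives $\int_{D_g}(f-f_g)^2d\mu\le C\mathcal E_g$. Integrating over an overlap gives $z_*(f_g-f_{g'})^2\le C(\mathcal E_g+\mathcal E_{g'})$ for every edge. By \eqref{eq:expander},
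\[
\int_{\{q<1/8\}}(f-\bar f)^2d\mu\le C\sum_g\mathcal E_g+Cz_*\sum_g(f_g-\bar f)^2\le C\int|\nabla f|^2d\mu .
\]
Applying \eqref{eq:hardy} to $f-\bar f$ shows that $C_P(\mu)\le C$. After rescaling, $C_P(e^{-V_G}dx)\le CL\beta\le Ch$.

\paragraph{Step 7: The log-Sobolev inequality.}
Let $\mu_G$ and $\gamma$ be the probability measures with densities proportional to $e^{-V_G}$ and $e^{-\epsilon|x|^2/L}$. By Step~3, $d\mu_G=e^{-W}d\gamma$ with $|W|\le Ch$ and $|\nabla W|^2\le Ch$. The Gaussian log-Sobolev inequality applied to $fe^{-W/2}$ gives
\[
\Ent_{\mu_G}f^2=\Ent_\gamma(f^2e^{-W})+\int f^2W\,d\mu_G\le C\int|\nabla f|^2d\mu_G+Ch\int f^2d\mu_G .
\]
Apply this to $f-\EE_{\mu_G}f$. Rothaus's lemma and Step~6 then give $C_{LS}\le Ch^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}

Let $h=\lfloor\kappa/C_1\rfloor$, with $C_1$ so large that Proposition~\ref{prop:embed}(d) gives $C_P\le\kappa$ and $C_{LS}\le\kappa^2$. Let $m=\lfloor d/h\rfloor$. Split $x\in\RR^d$ into blocks $x_1,\dots,x_m\in\RR^h$ and a remainder $x'$, and set
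\begin{equation}\label{eq:product}
V(x)=\sum_{i=1}^mV_G(x_i)+\tfrac12|x'|^2 .
\end{equation}
If $G$ is an expander, then $V\in\mathcal V(d,\kappa)$ by (F3). A query to $V$ is answered by $m$ graph queries.

Let $N$ be the largest even integer such that $N^4$ is at most the number of labels. Since $mh\ge d/2$, there is an absolute constant $c_1>0$ with $N\ge e^{c_1\kappa}$ and $N^m\ge e^{c_1d}$. Let $Z_G=\int e^{-V}$. By Proposition~\ref{prop:embed}(c), any two graphs satisfy
\begin{equation}\label{eq:sizes}
Z_{G'}/Z_G\le(C|G'|/|G|)^m .
\end{equation}
This implies \eqref{eq:ratio}.

Draw $G$ uniformly among expanders with $N^2$ vertices. By \eqref{eq:sound}, any model gives an algorithm as in Lemma~\ref{lem:advice}. Take $T=me^{c\kappa}$. The hypothesis $\kappa\ge C\log d$ gives $m\le e^{\kappa/C}$. So $(b+1)T\le N^{1/4}$ if $c$ is small and $C$ is large. For $c$ small we also have $6N^{-m/8}\le e^{-cd}$. Lemma~\ref{lem:advice} now yields \eqref{eq:main} for all $\theta$, with probability at least $1-e^{-cd}$. \qed

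\subsection{Proof of Theorem~\ref{theo:integration}}

We use the potentials \eqref{eq:product}. An algorithm with at most $e^{c\kappa}$ queries makes at most $N^{1/4}$ graph queries. Lemma~\ref{lem:compare} with $j=0$ shows that every event determined by its run satisfies
\begin{equation}\label{eq:test}
\PP_{N^2}(E)\le1.1\,\PP_N(E)+1/N .
\end{equation}
By (F1), under both laws $V\in\mathcal V(d,\kappa)$ with probability at least $0.99$.

For (a), by \eqref{eq:ratio} the values of $\log Z$ for the two sizes are separated by an interval of length at least $\frac34m\log N>2cd$. Let $E$ be the event that the output exceeds the midpoint of this interval. A correct algorithm has $\PP_{N^2}(E)\ge0.66$ and $\PP_N(E)\le0.35$, which contradicts \eqref{eq:test}.

For (b), take $V_1=V$. Build $V_2$ by \eqref{eq:product} from a fixed, known expander with $2\lfloor N^{3/2}\rfloor$ vertices. By \eqref{eq:sizes}, the first mode has probability at least $0.99$ if $|G|=N^2$ and at most $0.01$ if $|G|=N$. Let $E$ be the event that the output lies in the first mode. A correct algorithm has $\PP_{N^2}(E)\ge0.73$ and $\PP_N(E)\le0.27$, which again contradicts \eqref{eq:test}. \qed

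\subsection{Proofs of Lemma~\ref{lem:local} and Corollary~\ref{cor:losses}}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Fix $\tau$ and consider paths $s_0,\dots,s_{\tau+1}=s_f$. For $0\le k\le\tau$, define a measure $H_{\tau,k}$ on these paths. It weights $s_k$ by $\Fout$, generates the earlier states by $\pi_b$, and generates the later states by $\pi_f$. Then $H_{\tau,0}$ is the restriction of $F_f^\otimes$ to paths of this length. Let $H_{\tau,\tau+1}$ be the restriction of $F_b^\otimes$.

The difference $H_{\tau,k}-H_{\tau,k+1}$ weights the edge $(s_k,s_{k+1})$ by $F_f-F_b$ and completes the path in the same way. Its norm is at most the integral, against $|F_f-F_b|$, of a product of two probabilities. The first is that the backward chain reaches $s_0$ in exactly $k$ steps. The second is that the forward chain reaches $s_f$ in exactly $\tau-k$ steps. These products sum to at most one over all $k$ and $\tau$. Telescoping gives $\|F_f^\otimes-F_b^\otimes\|\le\|F_f-F_b\|$.

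In the FM parameterization, $F_f-F_b$ vanishes on terminal edges and equals $(\Fin-\Fout)\otimes\pi_b$ on the others. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:losses}]
By \eqref{eq:main}, $\PP(w\ge e^{-cd}Z)\le\delta$. Hence $\EE\min(Z_\theta,w)\le\delta(Z+Z_\theta)$, and
\[
\|F_f^\otimes-F_b^\otimes\|=Z_\theta+Z-2\,\EE\min(Z_\theta,w)\ge(1-2\delta)(Z+Z_\theta).
\]
With Lemma~\ref{lem:local}, this proves (a).

The weight does not depend on $Z_\theta$, so we may take $Z_\theta=Z$ in this display to bound $\TV(P_f,P_b)$. Next, $\KL(P_f\|P_b)=\EE\log(Z/w)$. The integrand exceeds $cd$ with probability at least $1/2$, and its negative part has expectation at most $\EE w/Z\le1$. This proves (b).

Part (c) holds because $\log(Z_\theta/w)\ge cd+\log(Z_\theta/Z)$ with probability at least $1/2$. Under the hypothesis of (d), $\TV(P_f,P_b)$ equals the distance between the laws of the last state.
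\end{proof}

\subsection{Proof of Proposition~\ref{prop:bounded}}

Fix $\alpha>0$. By (F4) and the Otto--Villani theorem, some Langevin iterate $x_k$ has law within $W_2$ distance $\alpha\sqrt d$ of $\Rbar$. The step size and $k$ depend only on $\kappa$ and $\alpha$. Write $x_k=\Phi(\xi)$, where $\xi$ is a standard Gaussian vector in $\RR^{(k+1)d}$. Then $\Phi(0)=0$, and $\Phi$ is $\Lambda$-Lipschitz for some $\Lambda=\Lambda(\kappa,\alpha)$.

We have $\EE\|\nabla\Phi\|_{\rm HS}^2\le\Lambda^2d$. Truncating the Hermite expansion of $\Phi$ at degree $\lceil\Lambda^2/\alpha^2\rceil$ therefore changes it by at most $\alpha\sqrt d$ in $L^2$. The number of remaining coefficients and their size are polynomial in $d$. Rounding them gives a polynomial map $\Phi_\theta$, described by $(2d)^D$ bits, such that the law of $\Phi_\theta(\xi)$ is within $W_2$ distance $\Delta=3\alpha\sqrt d$ of $\Rbar$.

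The model takes a single step, from the source to $\Phi_\theta(\xi)+\sigma\xi'$ with $\xi'\sim\mathcal N(0,I)$, and then stops. Let $u$ be the density of this point. The weight is $e^{-V}/u$, which takes one query. Writing $H$ for differential entropy,
\[
\KL(P_f\|P_b)=\big(\EE_uV-\EE_{\Rbar}V\big)+\big(H(\Rbar)-H(u)\big).
\]
By smoothness and $\EE_{\Rbar}|\nabla V|^2\le d$, the first term is at most $\sqrt d\,\Delta+\Delta^2/2+\sigma^2d/2$.

For the second term we argue as \citet{polyanskiy2016} do. Let $\Rbar_\sigma=\Rbar*\mathcal N(0,\sigma^2I)$, so that $W_2(u,\Rbar_\sigma)\le\Delta$. As a Gaussian convolution, $u$ satisfies $\nabla^2(-\log u)\preceq\sigma^{-2}I$ and $\EE_u|\nabla\log u|^2\le d/\sigma^2$. Therefore
\[
H(\Rbar)\le H(\Rbar_\sigma)\le-\EE_{\Rbar_\sigma}\log u\le H(u)+\frac{\sqrt d\,\Delta}{\sigma}+\frac{\Delta^2}{2\sigma^2}.
\]
Taking $\sigma^2=\varepsilon$ and then $\alpha$ small enough makes the sum of the two terms at most $\varepsilon d$. \qed

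\end{document}
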